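\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}

\title{Perceptual Aliasing and the Sample Complexity of Optimal Stationary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearly optimal policy of a finite Markov decision process (MDP) can be learned from a number of episodes that is, up to logarithms, linear in the number of states and independent of the horizon. In a partially observable process (POMDP) some sensor states are ambiguous, and only at these does an optimal stationary policy need to randomize. We ask what the ambiguous sensor states cost a learner. Suppose that sensor state $s\in S$ can arise from at most $k_s$ world states. Hold fixed the number $|A|$ of actions and the number $u$ of sensor states with $k_s>1$. For horizon $H$ and small $\eps$, we show that the minimax number of episodes needed to find an $\eps$-optimal stationary policy is, up to logarithms,
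\[
\frac{|S|}{\eps^2}\prod_{s\in S}\min\{k_s,\sqrt H\}^{|A|-1}.
\]
No observability assumption is made. If the learner is not told which sensor states are ambiguous, then for long horizons this number grows by a factor of $|S|^u$, so that trying all possibilities is optimal.
\end{abstract}

\noindent\textbf{Keywords:} POMDP, perceptual aliasing, memoryless stochastic policy, sample complexity, reinforcement learning

\section{Introduction}

A reinforcement learning agent has to find a good policy from its own experience, and a basic problem is to determine how much experience it needs. When the agent observes the world state, the answer is essentially known. For an episodic MDP with states $S$, actions $A$ and total reward at most one, $|S||A|/\eps^2+|S|^2|A|/\eps$ episodes suffice to find an $\eps$-optimal policy, up to logarithmic factors, and the first term is necessary \citep{ZJD}. In particular, a long horizon costs almost nothing \citep{WDYK}.

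When the agent sees the world through a sensor, several world states may produce the same sensor state. Learning can then take exponentially many episodes \citep{KAL}. Polynomial bounds usually assume that the observations reveal the distribution of the world state \citep{ALA,LCSJ}. Without such an assumption one can still compete with a restricted class of policies by importance sampling, with bounds exponential in the horizon \citep{KMN}. \citet{JLRSS} obtain better bounds for certain classes of deterministic policies, by combining importance sampling with tabular exploration. For uncontrolled processes, \citet{WN} study learning when exactly two states are aliased.

We consider the class of stationary policies, whose best members are in general stochastic \citep{SJJ}. \citet{MGA} showed that randomization is needed only on the set $U$ of ambiguous sensor states. An optimal policy therefore lies in a face of the policy polytope of dimension $|U|(|A|-1)$. \citet{MR} added that $k_s$ actions suffice at a sensor state that arises from $k_s$ world states, and \citet{MM} showed that $k_s$ bounds the degree of the reward as a rational function of the policy at that state. These results locate the optimum but do not say how hard it is to learn. \citet{MGA} observed faster learning with low dimensional models in experiments, and suggested that an agent who does not know $U$ could infer it from its observations.

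In this article we determine the number of episodes needed as a function of the amount of aliasing, for fixed $|U|$ and $|A|$ and up to logarithms. Unambiguous sensor states contribute additively, as in an MDP. Each of the $|U|(|A|-1)$ dimensions of stochasticity contributes a factor of $\min\{k_s,\sqrt H\}$, where $H$ is the horizon. We also show that, in the worst case, $U$ cannot be inferred cheaply. For long horizons, a single aliased pair of world states in an unknown place raises the number of episodes from $|S|/\eps^2$ to $|S|^2/\eps^2$, and each further pair costs another factor of $|S|$.

Our approach starts from the decomposition of \citet{MGA} into convex pieces. Fixing the policy on $U$ leaves an MDP, so a POMDP is a family of MDPs with $|U|(|A|-1)$ parameters. The main idea is that this family is holomorphic in each parameter, on a strip of width about $1/\min\{k_s,\sqrt H\}$. Finitely many of the MDPs then determine all others to high accuracy, and only these have to be explored. For the lower bounds we build POMDPs whose hidden states measure the agent's action frequencies at exactly this resolution.

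Section~\ref{sec:setting} defines the learning problem. Section~\ref{sec:family} describes the family of MDPs and its interpolation. Section~\ref{sec:main} gives the sample complexity for known $U$, Section~\ref{sec:unknown} treats unknown $U$, and Section~\ref{sec:conclusions} concludes. Appendices~\ref{app:interpolation}, \ref{app:estimation} and~\ref{app:lower} contain the details on interpolation, estimation and lower bounds.

\section{Learning in partially observable Markov decision processes}
\label{sec:setting}

A POMDP consists of finite sets $W$, $S$, $A$ of world states, sensor states and actions, a transition kernel $\alpha(w'|w,a)$, a sensor kernel $\beta(s|w)$, a reward $R\colon W\times A\to[0,1]$ and a start distribution $\mu$ on $W$. We assume $|A|\ge2$. We fix a horizon $H\ge2$ and the discount factor $\gamma=1-1/H$.

An \emph{episode} starts at $w_0\sim\mu$. At time $t$ the agent sees $s_t\sim\beta(\cdot|w_t)$, chooses $a_t$ and sees $R(w_t,a_t)$. The episode then ends with probability $1/H$, and otherwise continues from $w_{t+1}\sim\alpha(\cdot|w_t,a_t)$. A \emph{stationary policy} is a kernel $\pi(a|s)$, and $\Delta_{S,A}$ is the set of these kernels. The objective is the normalized discounted reward
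\[
\Rcal(\pi)=(1-\gamma)\,\E_\pi\sum_{t\ge0}\gamma^tR(w_t,a_t),
\]
computed for the process that never ends. It equals the expected reward at the last step of an episode. We call $\pi$ \emph{$\eps$-optimal} if $\Rcal(\pi)\ge\max_{\Delta_{S,A}}\Rcal-\eps$.

An \emph{aliasing profile} is a vector $k\in\{1,2,\ldots,\infty\}^S$. Let $\Pcal(k)$ be the class of all POMDPs with the given $S$ and $A$, any finite $W$, and
\[
|\supp\beta(s|\cdot)|\le k_s\quad\text{for all }s\in S.
\]
We write
\[
U=\{s\colon k_s>1\},\qquad u=|U|,\qquad d=u(|A|-1),
\]
\[
b_s=\min\{k_s,\sqrt H\},\qquad N_H(k)=\prod_{s\in U}b_s^{|A|-1}.
\]
Thus $d$ is the stochasticity bound of \citet{MGA}.

A \emph{learner} for a class $\Pcal$ knows $S$, $A$, $H$ and $\Pcal$. It runs a fixed number of episodes and then outputs a stationary policy. While learning, it may randomize and use everything it has seen. Let $n(\Pcal,\eps)$ be the least number of episodes with which some learner outputs an $\eps$-optimal policy with probability at least $2/3$, for every POMDP in $\Pcal$. Our question is the following. How does $n(\Pcal(k),\eps)$ depend on the profile, and how much does it matter that the learner knows where the ambiguous states are?

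The letters $c$ and $C$ denote positive constants that depend only on $u$ and $|A|$ and may change from line to line. The notation $O(\cdot)$ hides such a constant. The notations $\Ot$ and $\widetilde\Theta$ also hide a factor $\log^C(|S|H/(\eps\delta))$, where $\delta$ is the failure probability.

Two informal examples indicate the difficulties. They are made precise in Appendix~\ref{app:lower}.

\begin{example}
\label{ex:counter}
Behind one sensor state there is a counter with range $\{-r,\ldots,r\}$. It gains one whenever the agent chooses action $a$, and independently loses one with probability $p$ at each step. If the agent chooses $a$ with probability $p$, the counter has a good chance of staying in range for $r^2$ steps. If the two probabilities differ by much more than $1/r$, it has little chance. So about $r$ world states and $r^2$ time steps can single out one of $r$ stationary policies.
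\end{example}

\begin{example}
\label{ex:layers}
There are $u$ layers of $\omega$ sensor states each. In each layer the agent lands on a random state, and it can either go on or start again. A stationary policy that goes on at just one state per layer completes this particular path after about $\omega^u$ attempts. With two world states behind each sensor state of one special path, the world can remember whether that path was followed and pay slightly more at its end. The learner then has $\omega^u$ paths to try.
\end{example}

\section{Reward maximization as an interpolation problem}
\label{sec:family}

Consider a POMDP in $\Pcal(k)$ and put $M=S\setminus U$. For $\theta\in\Delta_{U,A}$ and $f\colon M\to A$, let $(\theta,f)$ be the policy that follows $\theta$ on $U$ and $f$ on $M$.

\paragraph{The family of MDPs}
Fix $\theta$. We treat a passage through $U$ as a single transition, as is done for options \citep{SPS}. Let
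\[
Z=\{\circ\}\cup(M\times A),\qquad Y=M\cup\{\mathrm{win},\mathrm{loss}\}.
\]
The start of an episode is a \emph{visit} to $\circ$, and choosing $a$ at $s\in M$ is a visit to $(s,a)$. The \emph{outcome} of a visit is the next sensor state in $M$ that the agent sees. If the episode ends first, the agent tosses a coin and declares the outcome a win with probability equal to the last reward, and a loss otherwise.

A sensor state in $M$ determines the world state. Hence, given the past, the outcome of a visit to $z$ has a law $P_\theta(\cdot|z)$ that depends only on $\theta$ and $z$. For sensor states that cannot occur we let the outcome be a loss. The kernel $P_\theta$ defines an MDP in which every visit to $M\times A$ is the last with probability at least $1/H$. For any stationary policy that agrees with $\theta$ on $U$, the reward $\Rcal$ is the probability of winning in this MDP.

Let $V_\theta\colon Y\cup\{\circ\}\to[0,1]$ be the optimal probability of winning, so that $V_\theta(\mathrm{win})=1$ and $V_\theta(\mathrm{loss})=0$. It is attained by a deterministic $f$, and
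\[
\max_{\pi\in\Delta_{S,A}}\Rcal(\pi)=\max_{\theta\in\Delta_{U,A}}V_\theta(\circ).
\]
These MDPs correspond to the convex pieces of \citet{MGA}.

\paragraph{Interpolation between the MDPs}
The quantities that we need to compare for different $\theta$ are built from functions of the following kind.

\begin{definition}
Let $\nu$ be a distribution on $W$, and let $\sigma\colon W\times S\times A\to[1/H,1]$ and $\varphi\colon W\times S\times A\to[0,1]$. Run the policy $\pi$ from $\nu$, stopping after time $t$ with probability $\sigma(w_t,s_t,a_t)$. The expected value $g(\pi)$ of $\varphi$ at the last step is called a \emph{stopped payoff}.
\end{definition}

The reward $\Rcal$ is a stopped payoff, and so is every constant in $[0,1]$. So is $P_\theta(y|\circ)$. To see this, take $\sigma=1$ on $M$ and $\sigma=1/H$ on $U$, and take $\varphi=\mathbf 1_{s=y}$, $\mathbf 1_{s\in U}R$ or $\mathbf 1_{s\in U}(1-R)$ according as $y$ is a sensor state, a win or a loss. Conditioning on the first step shows that $P_\theta(y|s,a)$ is a convex combination of a constant and a stopped payoff.

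Fix an action $a_0$. We describe a strictly positive $\theta$ by its $d$ \emph{logits} $\log(\theta(a|s)/\theta(a_0|s))$, where $s\in U$ and $a\ne a_0$. For $\eta\in(0,1]$, an \emph{$\eta$-cell} is a box in logit space whose side in direction $(s,a)$ has length
\[
\frac1{2d\,b_s\log(3/\eta)}.
\]
If $d=0$, there is one cell and it is a point.

\begin{proposition}
\label{prop:interpolation}
Every $\eta$-cell has nodes $\theta_1,\ldots,\theta_J$, with $J=O(\log^d(3/\eta))$, and weight functions $\lambda_j$, with $\sum_j\lambda_j(\theta)=1$ and $\sum_j|\lambda_j(\theta)|\le J$, such that the following holds. For every POMDP in $\Pcal(k)$, every convex combination $g$ of stopped payoffs, every $f$, and all $\theta,\theta'$ in the cell,
\begin{gather}
g(\theta,f)\le 2g(\theta',f)+\eta,\label{eq:compare}\\
\Big|g(\theta,f)-\sum_j\lambda_j(\theta)\,g(\theta_j,f)\Big|\le\eta.\label{eq:interpolate}
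\end{gather}
Moreover, if the logits of $\theta$ and $\theta'$ differ by at most $x$ times the respective side lengths, then $|g(\theta,f)-g(\theta',f)|\le x$.
\end{proposition}

The proof is in Appendix~\ref{app:interpolation}. By~\eqref{eq:interpolate}, data collected at the nodes determine every MDP in the cell. By~\eqref{eq:compare}, what is rare at a node is rare throughout the cell, so exploring the nodes is enough. The size of a cell depends only logarithmically on the accuracy $\eta$. This is why the exponent of $\eps$ below does not grow with $d$.

\section{Sample complexity of optimal stationary policies}
\label{sec:main}

We first assume that the learner knows the profile.

\begin{theorem}[Known aliasing]
\label{thm:known}
Let $k$ be a profile and $\eps,\delta\in(0,1/2)$. There is a learner for $\Pcal(k)$ that outputs an $\eps$-optimal policy with probability at least $1-\delta$ after
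\[
\Ot\Big(N_H(k)\Big(\frac{|S|}{\eps^2}+\frac{|S|^2}{\eps}\Big)\Big)
\]
episodes. Conversely, if $|S|\ge u+3$, $H\ge\log_2|S|$ and $\eps\le c$, then $n(\Pcal(k),\eps)\ge c\,|S|\,N_H(k)/\eps^2$. If in addition $\eps\le1/|S|$, then
\[
n(\Pcal(k),\eps)=\widetilde\Theta\Big(\frac{|S|}{\eps^2}\prod_{s\in S}\min\{k_s,\sqrt H\}^{|A|-1}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The lower bound is Proposition~\ref{prop:lower} with $\omega=1$. For the upper bound put $\eta=(\eps\delta/(|S|H))^{C}$ with $C$ large.

Let $(\theta^*,f^*)$ be optimal. Mix $\theta^*$ with the uniform kernel, giving the latter weight $\eps/(4H)$. An episode has $H$ steps on average, so this changes it with probability at most $\eps/4$. The logits of the mixture have absolute value at most $\log(4H|A|/\eps)$. The cube defined by this bound can be covered by $\Ot(N_H(k))$ many $\eta$-cells.

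In each cell take the grid with $\lceil4/\eps\rceil+1$ equally spaced values per side. By the last statement of Proposition~\ref{prop:interpolation}, some grid point $\theta^\dagger$ has $V_{\theta^\dagger}(\circ)\ge\max\Rcal-\eps/2$.

Apply Proposition~\ref{prop:cell} below to each cell and its grid, with accuracy $\eps/6$. Its hypotheses hold when $C$ is large. Since $N_H(k)\le H^{d/2}$, the total failure probability $\Ot(N_H(k))\sqrt\eta$ is then at most $\delta$. Output the pair $(\theta,f_\theta)$ with the largest estimate $\hat v_\theta$. It satisfies
\[
\Rcal(\theta,f_\theta)\ge\hat v_\theta-\eps/3\ge\hat v_{\theta^\dagger}-\eps/3\ge V_{\theta^\dagger}(\circ)-\eps/2\ge\max\Rcal-\eps.\qedhere
\]
\end{proof}

The next proposition says that all MDPs in a cell can be solved at about the cost of solving one. It is proved in Appendix~\ref{app:estimation}.

\begin{proposition}
\label{prop:cell}
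There is a constant $C$ with the following property. Let $\eps\in(0,1/2)$ and $\eta\le(\eps/(|S|H))^C$, and let $\Theta$ be a set of at most $1/\eta$ points of an $\eta$-cell. Using at most
\[
C\log^C(1/\eta)\,\big(|S|/\eps^2+|S|^2/\eps\big)
\]
episodes, each with a policy of the form $(\theta_j,f)$, one can compute numbers $\hat v_\theta$ and maps $f_\theta$ such that, with probability at least $1-\sqrt\eta$,
\[
|\hat v_\theta-V_\theta(\circ)|\le\eps\quad\text{and}\quad\Rcal(\theta,f_\theta)\ge V_\theta(\circ)-\eps\qquad\text{for all }\theta\in\Theta.
\]
\end{proposition}

\begin{remark}\mbox{}
\begin{itemize}
\item For $U=\emptyset$ the theorem gives the discounted counterpart of the MDP bound of \citet{ZJD}, with $|A|$ fixed. The horizon remains almost free as long as the $k_s$ are bounded. Once $k_s$ exceeds $\sqrt H$, further world states behind $s$ cost nothing.
\item Our learner only executes stationary policies in $d$-dimensional faces of $\Delta_{S,A}$, whereas the lower bound allows arbitrary behavior with memory. So confining the exploration to the faces singled out by \citet{MGA} is minimax optimal up to logarithms.
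\end{itemize}
\end{remark}

\section{Application to unknown sets of ambiguous states}
\label{sec:unknown}

Suppose now that the learner knows how much aliasing there is, but not where. Let $\Pcal^*(k)$ be the union of the classes $\Pcal(k')$ over all rearrangements $k'$ of $k$.

\begin{theorem}[Unknown aliasing]
\label{thm:unknown}
For every profile $k$ and $\eps\in(0,1/2)$,
\[
n(\Pcal^*(k),\eps)=\Ot\Big(|S|^u\,N_H(k)\Big(\frac{|S|}{\eps^2}+\frac{|S|^2}{\eps}\Big)\Big).
\]
Conversely, if $|S|\ge u+3$, $H\ge|S|^u\log_2|S|$ and $\eps\le c$, then
\[
n(\Pcal^*(k),\eps)\ge c\,|S|^{u+1}N_{H/|S|^u}(k)/\eps^2.
\]
If in addition $\eps\le1/|S|$ and $H\ge|S|^u\max_sk_s^2$, then
\[
n(\Pcal^*(k),\eps)=\widetilde\Theta\big(|S|^u\,n(\Pcal(k),\eps)\big)=\widetilde\Theta\Big(\frac{|S|^{u+1}}{\eps^2}\prod_{s\in S}k_s^{|A|-1}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
There are at most $|S|^u$ rearrangements of $k$. For each of them run the learner of Theorem~\ref{thm:known}, with accuracy $\eps/2$ and failure probability $1/6$. At least one run uses a correct profile. By Hoeffding's inequality, $\Ot(1/\eps^2)$ further episodes per output estimate all their rewards within $\eps/4$, with probability at least $5/6$. Return the output with the best estimate.

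The lower bound is Proposition~\ref{prop:lower} with $\omega=\lfloor|S|/(u+3)\rfloor$. Under the last hypothesis, $N_{H/|S|^u}(k)=N_H(k)=\prod_sk_s^{|A|-1}$.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item The factor $|S|^u$ appears already when $k_s=2$ on $U$, with a deterministic sensor and at most $|S|+u$ world states.
\item Detecting the aliasing is just as hard. By~\eqref{eq:testing} below, with a small constant fraction of the episodes in the lower bound, no test can reliably distinguish a random one of our hard POMDPs from a fixed MDP. Heuristics for inferring $U$, such as those suggested by \citet{MGA}, must therefore rely on further structure of the environment.
\end{itemize}
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The dimension $|U|(|A|-1)$ was introduced as a bound on the stochasticity of optimal stationary policies. We have shown that it is also the exponent in the cost of learning them. The base is the resolution at which the world can measure an action frequency. This resolution is limited by the number of hidden states and by the square root of the horizon. Knowing which sensor states are ambiguous is worth a further factor of $|S|^{|U|}$ when the horizon is long.

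Some cases remain open. We have treated $|U|$ and $|A|$ as constants, and our bounds are not sharp when they grow. We do not know whether the term $|S|^2/\eps$ is needed, and the bounds of Theorem~\ref{thm:unknown} do not match for short horizons. We have also not treated average rewards learned from a single trajectory without restarts.

\appendix

\section{The interpolation step}
\label{app:interpolation}

We vary one logit at a time. The case $b_s=k_s$ of the next lemma adds positivity of the coefficients to the degree bound of \citet{MM}. The scale $1/\sqrt H$ in the other case is the usual resolution of a parameter from $H$ observations, familiar from universal coding \citep{KT}.

\begin{lemma}
\label{lem:strip}
Let $g$ be a stopped payoff of a POMDP in $\Pcal(k)$, and fix $\pi$, $s$ and $a$. Let $\pi_t$ be obtained from $\pi$ by multiplying $\pi(a|s)$ by $e^t$ and renormalizing $\pi(\cdot|s)$. Put $G(t)=g(\pi_t)$.
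\begin{enumerate}
\item[(i)] $G$ extends holomorphically to the strip $|\operatorname{Im}t|<1/b_s$, and $|G|\le2$ there.
\item[(ii)] For $\eta\in(0,1]$, the function $\log(G+\eta)$ is Lipschitz on $\mathbb R$ with constant $b_s\log(3/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Let $q=\pi(a|s)$. The normalizing factor is $D(t)=1-q+qe^t$. If $F$ is a polynomial of degree at most $m$ with nonnegative coefficients, and $m|y|<\pi$, then
\begin{equation}
\cos(my/2)\,F(e^x)\le|F(e^{x+iy})|\le F(e^x).\label{eq:positive}
\end{equation}
The lower bound follows by taking the real part of $e^{-imy/2}F(e^{x+iy})$.

\emph{The case $b_s=k_s$.} Consider the Markov chain on $W\cup\{0,1\}$ that follows the world state and, on stopping, is absorbed in $1$ with probability $\varphi$ and in $0$ otherwise. Then $G(t)$ is the probability of absorption in $1$. We use the forest formula \citep[Chapter~6, Lemma~3.3]{FW}. A forest assigns to each $w\in W$ one successor in $W\cup\{0,1\}$, without creating a cycle. Its weight is the product of the corresponding transition probabilities. The probability of absorption in $1$ from $w$ is the weight of the forests that lead $w$ to $1$, divided by the weight of all forests.

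Only the rows $w$ with $\beta(s|w)>0$ depend on $t$, and there are at most $k_s$ of them. Multiplying these rows by $D(t)$ makes their entries affine in $e^t$ with nonnegative coefficients. It leaves the ratio unchanged, since each forest uses one entry from each row. Hence $G(t)=F_1(e^t)/F_2(e^t)$, where $F_1$ and $F_2\neq0$ have nonnegative coefficients and degree at most $k_s$.

By~\eqref{eq:positive}, the denominator has no zero in the strip and $|G|\le1/\cos(1/2)\le2$. For real $t$, the logarithmic derivative of a nonzero $F_i(e^t)$ lies in $[0,k_s]$. Thus $|G'|\le k_sG$, which gives (ii).

\emph{The case $b_s=\sqrt H$.} Run an episode from $\nu$ and mark each step with probability $(\sigma-1/H)/\gamma$. Let $X\in[0,1]$ be the value of $\varphi$ at the first marked step, or at the last step if none is marked. Then $G(t)=\E_{\pi_t}X$. The length $L$ of the episode is geometric with mean $H$ and can be drawn independently in advance. For $\xi=1+1/(7H)$ we have
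\[
\E\,\xi^L=\frac{\xi}{1-(H-1)/(7H)}\le\frac43.
\]

The contribution of episodes of length $l$ to $G(t)$ is a polynomial in the entries of $\pi_t$, homogeneous of degree $l$ and with nonnegative coefficients. For real $t$ it is at most $\Pr(L=l)$. For $|y|<1/\sqrt H$, applying~\eqref{eq:positive} to $D$ gives, entry by entry,
\[
|\pi_{x+iy}|\le\frac{\pi_x}{\cos(y/2)}\le\frac{\pi_x}{1-1/(8H)}\le\xi\pi_x.
\]
So the contribution is holomorphic in the strip and bounded there by $\xi^l\Pr(L=l)$. Summing over $l$ proves (i).

For (ii), let $0<|t|<1/\sqrt H$ be real and put $p=1/(|t|\sqrt H)>1$. Let $\Lambda$ be the likelihood ratio of an episode under $\pi_t$ with respect to $\pi$. Each occurrence of $s$ contributes a factor whose conditional $p$-th moment under $\pi$ is
\[
D(pt)/D(t)^p\le e^{p^2t^2/8}=e^{1/(8H)}\le\xi.
\]
Here we used Hoeffding's lemma for the numerator and $D(t)\ge e^{qt}$ for the denominator. Hence $\E_\pi\Lambda^p\le4/3$. Apply H\"older's inequality to $X'=(X+\eta)/(1+\eta)\in[\eta/2,1]$ to obtain
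\[
\frac{G(t)+\eta}{G(0)+\eta}=\frac{\E_\pi X'\Lambda}{\E_\pi X'}\le\Big(\frac{4}{3\,\E_\pi X'}\Big)^{1/p}\le(3/\eta)^{|t|\sqrt H}.
\]
This holds for every $\pi$ and both signs of $t$, and so it proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interpolation}]
The claims are preserved under convex combinations and are trivial for $d=0$. So let $g$ be a stopped payoff and $d\ge1$.

Suppose that the logits of $\theta$ and $\theta'$ differ by at most $x$ times the side lengths. Changing them one at a time and using Lemma~\ref{lem:strip}(ii), we see that $\log(g+\eta)$ changes by at most $x/2$. With $x=1$ this gives~\eqref{eq:compare}. Since $g+\eta\le2$, it also gives the last claim.

Let $I_i$ be polynomial interpolation in the $i$-th logit at $m\geq2$ Chebyshev points of the corresponding side. Its operator norm for the supremum norm is at most $1+\frac2\pi\log m\le m$ \citep[Theorem~15.2]{Tre}. Lemma~\ref{lem:strip}(i) and Cauchy's estimate give $|G^{(m)}|/m!\le2b_s^m$ on $\mathbb R$. The side has length at most $1/(2b_s)$, so the remainder formula gives $|g-I_ig|\le2^{1-m}$ on the cell. Therefore
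\[
|g-I_1\cdots I_dg|\le\sum_{i=1}^d|I_1\cdots I_{i-1}(g-I_ig)|\le d\,m^{d-1}2^{1-m}.
\]
This is at most $\eta$ for some $m=O(\log(3/\eta))$. Take as nodes the $J=m^d$ points of the product grid, and as weights the products of the Lagrange polynomials.
\end{proof}

\section{The estimation step}
\label{app:estimation}

Here we prove Proposition~\ref{prop:cell}. We adapt several tools from the analysis of MDPs: stopping at poorly known pairs \citep{KS}, exploration driven by inverse counts \citep{MDJKLV}, total variance bounds \citep{AMK}, and change of measure in Hellinger distance \citep{FKQR}. We need them in a form that applies to MDPs from which no data are drawn.

Throughout, $P$ is one of the kernels $P_\theta$, and $\hat P$ is a strictly positive kernel from $Z$ to $Y$. For a function $h$ on $Y$, we write $Ph(z)$ and $\Var_P(h|z)$ for its mean and variance under $P(\cdot|z)$.

Given $\rho\colon Z\to[0,1]$, the \emph{killed process} is killed at each visit to $z$ with probability $\rho(z)$, and otherwise draws an outcome as before. Let $\kappa(P,f,\rho)$ be the probability of being killed under $P$ and $f$. It is increasing in $\rho$. We call $\hat P$ \emph{$\rho$-close} to $P$ if
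\[
\sum_{y\in Y}\frac{(P(y|z)-\hat P(y|z))^2}{\hat P(y|z)}\le\frac{\rho(z)}4\qquad\text{whenever }\rho(z)<1.
\]
The left side is an upper bound on the divergence $\KL(P(\cdot|z)\|\hat P(\cdot|z))$.

\begin{lemma}
\label{lem:change}
Let $\hat P$ be $\rho$-close to $P$ and fix $f$. Let $\E,\hat\E$ denote expectations for the two killed processes, and $\kappa,\hat\kappa$ their killing probabilities. Every function $X\in[0,1]$ of the trajectory satisfies $\E X\le2\hat\E X+\kappa/2$. Moreover, $\kappa/4\le\hat\kappa\le3\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
For distributions $p,\hat p$ on a countable set and $X\in[0,1]$, we have
\[
\big|\sqrt{\E_pX}-\sqrt{\E_{\hat p}X}\big|\le\|\sqrt p-\sqrt{\hat p}\|_2\le\sqrt{\KL(p\|\hat p)}.
\]
Consequently
\begin{equation}
\E_pX\le2\E_{\hat p}X+2\KL(p\|\hat p),\qquad\E_{\hat p}X\le2\E_pX+2\KL(p\|\hat p).\label{eq:hellinger}
\end{equation}
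By the chain rule, the divergence between the two trajectory laws is at most $\frac14\E\sum_{\text{visits}}\rho(z)=\kappa/4$. This proves the first claim. For the second, apply both inequalities to the indicator of being killed.
\end{proof}

The next lemma shows that a small killing probability is enough for planning.

\begin{lemma}
\label{lem:plan}
Let $P=P_\theta$ and $V=V_\theta$. Suppose that $\hat P$ is $\rho$-close to $P$, that $\kappa(P,f,\rho)\le\kappa_0$ for all $f$, and that
\begin{equation}
|\hat PV(z)-PV(z)|\le\sqrt{\rho(z)\Var_P(V|z)/|Y|}+\rho(z)\qquad\text{whenever }\rho(z)<1.\label{eq:value}
\end{equation}
Let $\hat f$ maximize the probability of winning in the killed process of $\hat P$, and let $\hat v$ be the maximum. Then $|\hat v-V(\circ)|$ and $V(\circ)-\Rcal(\theta,\hat f)$ are $O(\eps_0)$, where $\eps_0=\sqrt{\kappa_0/|Y|}+\kappa_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
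Write $V(z)=V(s)$ for $z=(s,a)$, and define the gap $\Gamma(z)=V(z)-PV(z)\in[0,1]$. Fix $f$. In the killed process of $\hat P$, let $\hat v_f$ be the probability of winning, $\hat\kappa$ the killing probability, and $m(z)$ the expected number of visits to $z$ that are survived. Then $\sum_zm(z)\rho(z)\le\hat\kappa\le\min\{1,3\kappa_0\}$. Put
\[
G_f=\sum_zm(z)\Gamma(z),\qquad E_f=\sum_zm(z)\,|\hat PV(z)-PV(z)|.
\]

Give $V$ the value zero after killing. Summing the increments of $V$ along the trajectory gives
\begin{equation}
-E_f\le V(\circ)-\hat v_f-G_f\le E_f+\hat\kappa.\label{eq:telescope}
\end{equation}
In particular $G_f\le1+E_f$. Summing the increments of $V^2$ gives
\[
\sum_zm(z)\big(\hat P(V^2)(z)-V(z)^2\big)\le\hat v_f+\hat\kappa\le1.
\]
Since $V(z)^2-(\hat PV(z))^2\le2\Gamma(z)+2|\hat PV(z)-PV(z)|$, it follows that
\[
\sum_zm(z)\Var_{\hat P}(V|z)\le1+2G_f+2E_f\le3+4E_f.
\]
Apply~\eqref{eq:hellinger} to one transition and the function $(V-\hat PV(z))^2$. This gives $\Var_P(V|z)\le2\Var_{\hat P}(V|z)+\rho(z)/2$ whenever $m(z)>0$. Now~\eqref{eq:value} and the Cauchy--Schwarz inequality yield
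\[
E_f\le\sqrt{\hat\kappa\,(7+8E_f)/|Y|}+\hat\kappa.
\]
This implies first $E_f=O(1)$ and then $E_f=O(\eps_0)$, for every $f$.

A map $f$ that is optimal for $P$ at every state has $G_f=0$, so~\eqref{eq:telescope} gives $\hat v\ge V(\circ)-O(\eps_0)$. For $\hat f$ it gives $\hat v+G_{\hat f}\le V(\circ)+O(\eps_0)$. Hence $|\hat v-V(\circ)|$ and $G_{\hat f}$ are $O(\eps_0)$.

Finally, let $T$ be the sum of the gaps of the survived visits under $\hat f$. Let $\E_0$ refer to $P$ without killing, so that $\E_0T=V(\circ)-\Rcal(\theta,\hat f)$. Killing changes a trajectory with probability at most $\kappa_0$. By Lemma~\ref{lem:change},
\[
\E_0\min\{T,1\}\le2G_{\hat f}+\tfrac32\kappa_0=O(\eps_0).
\]
When the running sum of gaps first reaches one, it is at most two. The expected sum of the remaining gaps is a difference of two winning probabilities, and so is at most one. Therefore $\E_0T\le3\,\E_0\min\{T,1\}=O(\eps_0)$.
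\end{proof}

Interpolated estimates can have negative entries, which we remove by smoothing. Let $B\ge1$ and $K=1000B|Y|$. Suppose that for each $z$ we have a count $t(z)$ and a real vector $\bar P(\cdot|z)$ with sum one. If $t(z)>K$, put
\begin{equation}
\rho(z)=\frac K{t(z)},\qquad\tau=\frac B{t(z)},\qquad\hat P(y|z)=\frac{\bar P(y|z)+2\tau}{1+2\tau|Y|}.\label{eq:smooth}
\end{equation}
Otherwise put $\rho(z)=1$ and let $\hat P(\cdot|z)$ be uniform. So that the learner is always well defined, it also uses the uniform vector if~\eqref{eq:smooth} is not strictly positive.

\begin{lemma}
\label{lem:smooth}
Suppose that, whenever $t(z)>K$, the inequality
\begin{equation}
|\bar Ph(z)-Ph(z)|\le\sqrt{B\Var_P(h|z)/t(z)}+B/t(z)\label{eq:bernstein}
\end{equation}
holds for the indicator $h$ of each point of $Y$. Then~\eqref{eq:smooth} is strictly positive and $\hat P$ is $\rho$-close to $P$. If~\eqref{eq:bernstein} also holds for $h=V$, then so does~\eqref{eq:value}.
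\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Fix $z$ with $t(z)>K$, so that $\tau|Y|=\rho(z)/1000$. Write $p,\bar p,\hat p$ for the entries at $y$. We have $|\bar p-p|\le\sqrt{\tau p}+\tau\le p/2+3\tau/2$. Hence
\[
\hat p\ge(p+\tau)/4,\qquad|\hat p-p|\le\sqrt{\tau p}+3\tau+2\tau|Y|p.
\]
It follows that $(\hat p-p)^2/\hat p\le108\tau+48\tau^2|Y|^2p$. The sum over $y$ is at most $156\tau|Y|\le\rho(z)/4$. The last claim follows from $|\hat PV(z)-PV(z)|\le|\bar PV(z)-PV(z)|+2\tau|Y|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
In this proof $\Ot$ hides powers of $\log(1/\eta)$. Write $P_j=P_{\theta_j}$. We run $n=\Ot(|S|/\eps^2+|S|^2/\eps)$ episodes at each node, with $n$ fixed at the end.

\emph{Concentration.} The expected total number of visits is at most $Jn(H+1)$. If $C$ is large, then $\eta\le1/n$, and Markov's inequality shows that the total is at most $1/(|Y|\eta)$ except with probability $\sqrt\eta/3$.

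The outcomes at $z$ under node $j$ can be read from a sequence of independent draws from $P_j(\cdot|z)$, generated in advance. Let $\bar P_j(\cdot|z)$ be the empirical distribution of the first $t$ draws. By Bernstein's inequality and a union bound, there is $\ell=O(\log(1/\eta))$, with $\ell\ge1$, such that except with probability $\eta$,
\begin{equation}
|\bar P_jh(z)-P_jh(z)|\le\sqrt{\ell\Var_{P_j}(h|z)/t}+\ell/t\label{eq:node}
\end{equation}
for all $j$, $z$ and $1\le t\le1/\eta$, and for every $h$ that is the indicator of a point or one of the functions $V_\theta$, $\theta\in\Theta$. These functions do not depend on the data. We assume both events from now on, and set $B=3J^2\ell$. Then $K=\Ot(|Y|)$.

\emph{Exploration of a node.} Fix $j$. Before episode $i$, let $t_i(z)$ be the number of visits to $z$ made so far at this node. Form $\rho_i$ and $\hat P$ from these counts and the empirical distributions by~\eqref{eq:smooth}. Choose $f_i$ to maximize $\kappa(\hat P,f,\rho_i)$, and run $(\theta_j,f_i)$ without killing. Put
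\[
X_i=\min\Big\{1,\sum_z\big(t_{i+1}(z)-t_i(z)\big)\rho_i(z)\Big\}.
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:change},
\begin{equation}
\max_f\kappa(P_j,f,\rho_i)\le12\,\kappa(P_j,f_i,\rho_i)\le12\,\E[X_i\mid\text{past}].\label{eq:greedy}
\end{equation}
We have $\rho_i(z)\le2K/(t_i(z)+1)$, and $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$. Hence
\[
\sum_{i=1}^nX_i\le2K\sum_z\sum_{i=1}^n\log_2\frac{t_{i+1}(z)+1}{t_i(z)+1}\le2K|Z|\log_2(1+1/\eta).
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i(\frac12\E[X_i\mid\text{past}]-X_i)$ is a supermartingale. So, except with probability $\eta/J$,
\[
\sum_i\E[X_i\mid\text{past}]\le2\sum_iX_i+2\log(J/\eta).
\]
The rates $\rho_i$ decrease with $i$. Averaging~\eqref{eq:greedy} therefore shows that the final rates $\rho^{(j)}$ at this node satisfy
\[
\max_f\kappa(P_j,f,\rho^{(j)})=\Ot(|Y||Z|/n).
\]

\emph{Transfer to the cell.} Let $t(z)$ be the minimum over the nodes of the final counts at $z$. The corresponding rates are $\rho=\max_j\rho^{(j)}$. Fix $\theta\in\Theta$.

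For any rates $\rho'$, the function $\theta\mapsto\kappa(P_\theta,f,\rho')$ is a convex combination of the constant one, with weight $\rho'(\circ)$, and a stopped payoff. The latter has $\sigma=\rho'+(1-\rho')/H$ and $\varphi=\rho'/\sigma$, where we put $\rho'=0$ on $U\times A$. A union bound and~\eqref{eq:compare} give, for every $f$,
\[
\kappa(P_\theta,f,\rho)\le\sum_j\kappa(P_\theta,f,\rho^{(j)})\le\sum_j\big(2\kappa(P_j,f,\rho^{(j)})+\eta\big)=\Ot(|Y||Z|/n).
\]

Define $\bar P=\sum_j\lambda_j(\theta)\bar P_j$ from the final empirical distributions. For $h$ with values in $[0,1]$, inequality~\eqref{eq:compare} gives
\[
\Var_{P_j}(h|z)\le\sum_yP_j(y|z)\big(h(y)-P_\theta h(z)\big)^2\le2\Var_{P_\theta}(h|z)+|Y|\eta.
\]
Combine this with~\eqref{eq:node}, \eqref{eq:interpolate} and $|Y|\eta\le1/t(z)$. For the functions $h$ in~\eqref{eq:node} we get
\[
|\bar Ph(z)-P_\theta h(z)|\le J\sqrt{2\ell\Var_{P_\theta}(h|z)/t(z)}+3J\ell/t(z).
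\]
This implies~\eqref{eq:bernstein} for $P=P_\theta$.

Smooth $\bar P$ by~\eqref{eq:smooth}, and let $\hat v_\theta$ and $f_\theta$ be the value and the maximizer from Lemma~\ref{lem:plan}. By Lemma~\ref{lem:smooth}, that lemma applies with $\kappa_0=\Ot(|Y||Z|/n)$. Both errors are then $\Ot(\sqrt{|Z|/n}+|Y||Z|/n)$. Since $|Y|$ and $|Z|$ are $O(|S|)$, they are at most $\eps$ for a suitable $n=\Ot(|S|/\eps^2+|S|^2/\eps)$. The total failure probability is at most $\sqrt\eta/3+2\eta\le\sqrt\eta$.
\end{proof}

\section{Examples attaining the bounds}
\label{app:lower}

We combine Examples~\ref{ex:counter} and~\ref{ex:layers} into one family of POMDPs, which gives both lower bounds. The tree at the start and the final averaging argument are standard in lower bounds for MDPs and bandits \citep{DMKV,ACFS}.

\begin{proposition}
\label{prop:lower}
Let $|S|\ge u+3$, $v=\lfloor|S|/(u+3)\rfloor$ and $\omega\in\{1,v\}$. Suppose that $H'=H/\omega^u$ is at least $\log_2|S|$ and that $\eps\le c$. Then there is a class $\Pcal\subseteq\Pcal^*(k)$ with
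\[
n(\Pcal,\eps)\ge c\,|S|\,\omega^uN_{H'}(k)/\eps^2.
\]
If $\omega=1$, it can be chosen inside $\Pcal(k)$.
\end{proposition}

Let $k_1,\ldots,k_u$ be the entries of $k$ that exceed one, and put
\[
r_i=\max\Big\{1,\Big\lfloor\min\Big\{\frac{k_i}{5|A|},\sqrt{H'}\Big\}\Big\rfloor\Big\}.
\]
Then $r_i^2\le H'$ and $r_i\ge\min\{k_i,\sqrt{H'}\}/(10|A|)$.

\paragraph{The reference MDP}
Choose $l$ with $v<2^l\le2v$. The states are the $2^l-1$ nodes of a binary tree with $l$ levels, $u$ layers of $\omega$ states each, and two absorbing states called good and bad. These are at most $(u+3)v\le|S|$ states, and the other elements of $S$ are not used. If $\omega=1$, we take the elements of $U$ as the layers. The reward is $1$ in good, $0$ in bad and $1/2$ elsewhere. The transitions are as follows.
\begin{itemize}
\item The agent starts at the root. In the tree, $a_0$ moves left and every other action moves right. The $2^l$ moves out of the lowest level are called \emph{entrances}. Each leads to a uniformly random state of layer~1.
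\item In a state of layer $i$, the agent leaves after each action with probability $1/r_i^2$ and otherwise stays. If it leaves after $a_0$, it returns to the root. If it leaves after another action, it moves to a uniformly random state of the next layer.
\item Moving on from the last layer, or from the tree if $u=0$, leads to good or bad with probability $1/2$ each.
\end{itemize}
An \emph{attempt} runs from the root to the next return or to absorption.

\paragraph{The hidden keys}
A \emph{key} $x$ consists of an entrance, one marked state in each layer, and, for each layer $i$ and action $a\ne a_0$, a target
\[
p_{i,a}\in\Big\{\frac{j}{2|A|r_i}\colon j=r_i+1,\ldots,2r_i\Big\}.
\]
The number of keys is
\[
I=2^l\omega^u\prod_ir_i^{|A|-1}\ge c\,|S|\,\omega^uN_{H'}(k).
\]
In the POMDP with key $x$, the sensor states move as in the reference MDP, with one exception. An attempt is \emph{live} as long as it has used the entrance of $x$, has met only marked layer states, and has failed none of the tests described next. A live attempt that is absorbed goes to good with probability $1/2+\zeta$, where $\zeta\le1/4$ is chosen later.

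Consider the marked state of layer $i$ and write $r=r_i$. If $r=1$, there is no test. Otherwise the test has one \emph{stage} for each $a\ne a_0$, in a fixed order. A stage consists of two consecutive phases and has a counter that starts at zero. At each step at which the agent stays, the counter changes by $\mathbf 1_{a_t=a}-\xi_t$, where $\xi_t$ is an independent Bernoulli variable with mean $p_{i,a}$. The current phase then ends with probability $1/r^2$. The test fails if a counter leaves $[-r,r]$, or if the agent leaves before all stages are complete. None of this is observed.

Only the marked sensor states need more than one world state, since an attempt at an unmarked layer state is never live. A marked state needs two world states, for ``not live'' and ``passed''. If $r\ge2$, it also needs one for each stage, phase and counter value, and the total is
\[
2+2(|A|-1)(2r+1)\le5|A|r\le k_i.
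\]
So these POMDPs lie in $\Pcal^*(k)$, and in $\Pcal(k)$ if $\omega=1$. They form the class $\Pcal$.

Let $h$ record the sensor states and actions of an episode before absorption, and whether absorption occurred. For a given behavior of the agent, the law of $h$ is the same for all keys and for the reference MDP. Let $q_x(h)$ be the probability, given $h$ and the key $x$, that absorption occurred in a live attempt. This does not depend on the agent's behavior. The reward under key $x$ is
\begin{equation}
\Rcal_x(\pi)=\tfrac12+\zeta\,\E_\pi q_x(h).\label{eq:key}
\end{equation}
The next lemma says that an episode can try only boundedly many keys, however the actions are chosen, and that a stationary policy can use any given key.

\begin{lemma}
\label{lem:keys}
There are constants $C_1,c_1>0$, depending only on $u$ and $|A|$, such that
\begin{enumerate}
\item[(i)] $\sum_xq_x(h)\le C_1$ for every $h$;
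\item[(ii)] for every $x$ there is a stationary policy $\pi$ with $\E_\pi q_x(h)\ge c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
(i) Only keys whose entrance and marked states agree with the last attempt contribute. The remaining sum over the targets is a product over the layers, and a layer with $r=1$ contributes the factor one.

Fix a layer with $r\ge2$ and draw the durations $D_a$ of its stages in advance. They are independent of each other and of $h$, and each is a sum of two independent geometric variables with mean $r^2$. Condition on them. If the agent leaves too early, the test fails. Otherwise $h$ determines the number $m_a$ of times that $a$ is chosen during its stage. Passing requires the independent events
\[
|m_a-\operatorname{Bin}(D_a,p_{i,a})|\le r,\qquad a\ne a_0.
\]
By Chebyshev's inequality, the event for $a$ has probability at most $\psi(p_{i,a})$, where
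\[
\psi(p)=\min\Big\{1,\frac{D_a}{4(|m_a-D_ap|-r)_+^2}\Big\},\qquad\int_{\mathbb R}\psi=\frac{2r+2\sqrt{D_a}}{D_a}.
\]
The sum of a unimodal function over a grid is at most its maximum plus its integral divided by the spacing. The spacing here is $1/(2|A|r)$. So the sum of $\psi$ over the possible targets is at most
\[
1+4|A|\big(r^2/D_a+r/\sqrt{D_a}\big),
\]
which does not depend on $m_a$. From $\Pr(D_a=j)=(j-1)r^{-4}(1-r^{-2})^{j-2}$ we get $\E[1/D_a]\le\E[1/(D_a-1)]=1/r^2$. Hence the last bound has expectation at most $1+8|A|$. The durations are independent, so (i) holds with $C_1=(1+8|A|)^d$.

(ii) Let $\pi$ walk to the entrance of $x$ and choose $a_0$ at unmarked layer states. At the marked state of layer $i$, let it choose each $a\ne a_0$ with probability $p_{i,a}$. These probabilities sum to a number in $[1/4,1)$.

Consider the process that never ends, and let $T$ be the number of actions before absorption. An attempt is absorbed with probability at least $(4\omega)^{-u}$, and its expected length is at most $l+\sum_ir_i^2\le(u+1)H'$. By Wald's identity, $\E T\le4^u(u+1)H$.

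Consider a stage that has just begun. Each phase lasts at most $r^2/2$ steps with probability at least $1-e^{-1/3}>1/4$. So the stage lasts at most $r^2$ steps with probability at least $1/16$. Given such a duration, the agent stays throughout with probability at least $(1-r^{-2})^{r^2}\ge1/4$. The counter has independent increments with mean zero and variance at most $1/2$. By Kolmogorov's inequality, it stays in $[-r,r]$ with probability at least $1/2$. The stage is thus passed with probability at least $1/128$.

The results of the tests are independent of the actions at the leaving steps and of the layer states drawn. Hence the absorbed attempt is live with probability at least $128^{-d}$. By Jensen's inequality and $\gamma^H\ge1/4$,
\[
\E_\pi q_x(h)=\E[\gamma^T\mathbf 1_{\mathrm{live}}]\ge128^{-d}\,\gamma^{128^d\,\E T}\ge c_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
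Put $\zeta=2\eps/c_1$, which is at most $1/4$ for $\eps\le c$. By~\eqref{eq:key} and Lemma~\ref{lem:keys}(ii), a policy that is $\eps$-optimal for key $x$ has $\E_\pi q_x(h)\ge c_1/2$. By Lemma~\ref{lem:keys}(i), each policy is therefore $\eps$-optimal for at most $2C_1/c_1$ keys.

Consider a learner that uses $n$ episodes, with records $h_1,\ldots,h_n$. Let $Q_x$ be the law of its observations and output under key $x$, and let $Q_0$ be the law in the reference MDP. The environments differ only in the choice between good and bad, which is made at most once per episode. The chain rule gives
\[
\KL(Q_0\|Q_x)=\sum_{j=1}^n\E_{Q_0}\Big[-\tfrac12\log\big(1-4\zeta^2q_x(h_j)^2\big)\Big]\le4\zeta^2\sum_{j=1}^n\E_{Q_0}q_x(h_j).
\]
Sum over $x$ using Lemma~\ref{lem:keys}(i), and apply the inequalities of Pinsker and Jensen. This gives
\begin{equation}
\frac1I\sum_x\|Q_x-Q_0\|_{\mathrm{TV}}\le\sqrt{2C_1\zeta^2n/I}.\label{eq:testing}
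\end{equation}
If the learner succeeds with probability at least $2/3$ for every key, then
\[
\frac23\le\frac{2C_1}{c_1I}+\sqrt{2C_1\zeta^2n/I}.
\]
For $I\ge6C_1/c_1$ this yields $n\ge I/(18C_1\zeta^2)\geq cI/\eps^2$, as claimed.

For $I<6C_1/c_1$ it suffices to show $n\ge c/\eps^2$. Add to $\Pcal$ two MDPs whose only states are the root, good and bad. In them $a_0$ leads to good with probability $1/2+3\eps$ and $1/2-3\eps$ respectively, and the other actions do so with probability $1/2$. The remaining probability goes to bad. No policy is $\eps$-optimal for both. So the learner has to distinguish two coins with these biases from at most one toss per episode, which takes $c/\eps^2$ tosses.
\end{proof}

\end{document}
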